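\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pa}[1]{\mathrm{Pa}(#1)}
\newcommand{\MMD}{\mathrm{MMD}_k}

\title{Causal Generative Neural Networks as Lookup Tables:\\
A Short Proof of Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Goudet et al.\ that Causal Generative
Neural Networks (CGNNs) approximate, in Maximum Mean Discrepancy, the
distributions that factorize along their graph. Sampling finitely many noise
values per node turns each causal mechanism into a finite table, and one
explicit formula stores this table in one hidden layer. The proof uses no
theorem on the approximation of functions, and no estimate of how errors
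propagate through the graph. It covers sigmoidal and ReLU units, removes all
assumptions of density, continuity and compact support, and bounds the width of
the networks independently of the distribution.
\end{abstract}

\section{Introduction}

A generative model can be made to respect a causal graph by giving each variable
its own neural network, which sees only the parents of that variable and a
private noise. Goudet et al.\ \cite{cgnn} introduced such models under the name
of Causal Generative Neural Networks (CGNNs). Their main theorem
\cite[Section~3, Prop.~3]{cgnn} concerns a distribution that factorizes along
the graph, and whose density is continuous and positive on a compact set and
zero outside it. It states that CGNNs come arbitrarily close to this
distribution in Maximum Mean Discrepancy (MMD) \cite{gretton}.

The proofs known to us for continuous variables approximate each causal
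mechanism as a function, then control the errors that nodes inherit from their
parents. The original proof, repeated in \cite{cgnnlong}, invokes Cybenko's
universal approximation theorem \cite{cybenko} at every node. Later works reach
stronger, Wasserstein-type conclusions for other architectures, assuming
Lipschitz mechanisms \cite{tan} or continuously differentiable conditional
distribution functions \cite{visentin}; they too import an approximation theorem
for neural networks. Direct constructions exist for variables with finite
domains, using multilayer threshold networks \cite{xia}, and for generators with
no graph constraint, which can imitate an empirical measure of the target
\cite{lu,yang}. This last strategy is the closest to ours. It does not apply to
CGNNs as it stands, since an empirical measure need not factorize along the
graph.

The present proof treats a CGNN as a collection of \textbf{lookup tables}. After
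writing the target as a functional causal model (Section~\ref{sec:fcm}), we
sample its noises rather than its observations, which preserves the graph. Each
node then meets finitely many parent values. A linear form spreads these values
so far apart that the noise fits between them, and a single real number
addresses the whole table (Section~\ref{sec:tables}). Counting pairs of samples
gives the MMD bound (Section~\ref{sec:score}). Both devices have precedents.
Averaging over all combinations of independent samples is the product-form
estimator, a multisample U-statistic \cite{kuntz}. Projecting a finite set onto
a line is a standard way to memorize it with a network \cite{zhang}. Our
contribution is to combine them into a proof that needs no approximation theory.
The uniform estimate that \cite{cgnn} uses as an intermediate step is bypassed;
for completeness, it is proved separately in Section~\ref{sec:uniform}.

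\section{The setting: functional causal models}
\label{sec:fcm}

Let $\G$ be a directed acyclic graph on $\{1,\dots,d\}$, numbered so that the
set $\Pa{i}$ of parents of $i$ lies in $\{1,\dots,i-1\}$. A Functional Causal
Model (FCM) on $\G$ consists of Borel \emph{mechanisms}
$f_i:\R^{\Pa{i}}\times(0,1)\to\R$. They define a \emph{solution map}
$F:(0,1)^d\to\R^d$ by the recursion
\begin{equation}\label{eq:fcm}
F_i(e)=f_i\big(F_{\Pa{i}}(e),e_i\big),\qquad i=1,\dots,d.
\end{equation}

\subsection{Generative models and networks}

The FCM \emph{generates} the law of $F(E)$, where $E=(E_1,\dots,E_d)$ is uniform
on $(0,1)^d$.

Fix a continuous $\sigma:\R\to\R$ with limits $0$ at $-\infty$ and $1$ at
$+\infty$. A \emph{network} is a finite sum of \emph{units}
$y\mapsto c\,\sigma(v\cdot y+\theta)$, so it has one hidden layer. A \emph{CGNN}
is an FCM whose mechanisms are networks. The choice
$\sigma(t)=\max(t,0)-\max(t-1,0)$ shows that everything below also holds for
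ReLU networks, with twice as many units.

\subsection{From factorizations to mechanisms}

A distribution $P$ on $\R^d$ \emph{factorizes} along $\G$ if
$P(dx)=\prod_i K_i(dx_i\mid x_{\Pa{i}})$ for some probability kernels $K_i$. As
in \cite{cgnn}, the classical quantile transform turns these kernels into
mechanisms.

\begin{prop}\label{prop:rep}\textbf{Measurable representation.}
Every distribution that factorizes along $\G$ is generated by an FCM on $\G$.
\end{prop}

\begin{proof}
For $u\in(0,1)$ let $f_i(z,u)=\min\{t: K_i((-\infty,t]\mid z)\ge u\}$. Then
$f_i(z,u)\le t$ if and only if $u\le K_i((-\infty,t]\mid z)$. Hence $f_i$ is
Borel and $f_i(z,E_i)$ has law $K_i(\cdot\mid z)$. Put $X=F(E)$. Since $E_i$ is
independent of $(X_1,\dots,X_{i-1})$, the law of $X_i$ given these variables is
$K_i(\cdot\mid X_{\Pa{i}})$.
\end{proof}

Proposition~1 of \cite{cgnn} further asserts that the $f_i$ can be taken
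continuous under the density assumption recalled above. This can fail. If $P$ is
uniform on $[0,1]\cup[2,3]$, a continuous $f_1$ reaching both intervals maps a
nonempty open set into $(1,2)$, so it does not generate $P$. Our argument needs
only measurability, and therefore also closes this gap in the original proof.

\section{Universality of causal generative neural networks}

We first show that CGNNs reproduce any FCM whose noises are restricted to $n$
values each. We then choose these values at random.

\subsection{Approximating finite FCMs with CGNNs}
\label{sec:tables}

Fix an FCM and an integer $n\ge1$, and write $[n]=\{0,\dots,n-1\}$. A
\emph{grid} is a family of noise values $u_{i,b}\in(0,1)$, for $1\le i\le d$ and
$b\in[n]$. Selecting one value per node gives the points
\[
x^a=F(u_{1,a_1},\dots,u_{d,a_d}),\qquad a\in[n]^d .
\]
Below, the integer part of a vector is taken coordinatewise.

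\begin{prop}\label{prop:table}\textbf{Table lookup.}
For every grid there are CGNNs on $\G$, with at most $2n^d$ units per node,
whose solution maps satisfy $\hat F^\ell(e)\to x^{\lfloor ne\rfloor}$ as
$\ell\to\infty$, for almost every $e\in(0,1)^d$.
\end{prop}

\begin{proof}
Let $Z_i=\{x^a_{\Pa{i}}:a\in[n]^d\}$ be the set of parent values at node $i$.
These do not depend on $a_i$, so $|Z_i|\le n^{d-1}$. Take a vector $w_i$
orthogonal to no difference of distinct points $z,z'\in Z_i$, and scale it so
that $|w_i\cdot(z-z')|\ge n$ for all such pairs. (At a root, $Z_i$ consists of
the empty vector and all inner products are $0$.) The bump
$B_\ell(t)=\sigma(\ell t)-\sigma(\ell(t-1))$ uses two units. Define
\begin{equation}\label{eq:net}
\hat f_i^\ell(y,e_i)=\sum_{z\in Z_i}\ \sum_{b\in[n]}
f_i(z,u_{i,b})\;B_\ell\big(w_i\cdot(y-z)+ne_i-b\big).
\end{equation}
By the limits of $\sigma$, if $t_\ell\to t$ then $B_\ell(t_\ell)\to1$ when
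$t\in(0,1)$, and $B_\ell(t_\ell)\to0$ when $t\notin[0,1]$.

Fix $e$ such that no $ne_i$ is an integer, and let $a=\lfloor ne\rfloor$.
Suppose by induction that $\hat F^\ell_j(e)\to x^a_j$ for all $j<i$. At
$y=\hat F^\ell_{\Pa{i}}(e)$, the argument of the bump indexed by $(z,b)$ in
\eqref{eq:net} then tends to
\[
t=w_i\cdot\big(x^a_{\Pa{i}}-z\big)+(ne_i-b).
\]
If $z\ne x^a_{\Pa{i}}$, the first term has absolute value at least $n$ and the
second lies in $(1-n,n)$, so $t\notin[0,1]$. If $z=x^a_{\Pa{i}}$, then
$t\in(0,1)$ for $b=a_i$ and $t\notin[0,1]$ for every other $b$. A single bump
survives, and
$\hat F^\ell_i(e)\to f_i(x^a_{\Pa{i}},u_{i,a_i})=x^a_i$.
\end{proof}

\subsection{Bounding the score}
\label{sec:score}

Let $k:\R^d\times\R^d\to[0,1]$ be a continuous symmetric kernel, such as the
Gaussian kernel of \cite{cgnn}. Write $k(P,Q)=\iint k(x,y)\,P(dx)\,Q(dy)$. On
infinite samples from $P$ and $Q$, the MMD statistic of \cite{cgnn} equals
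\begin{equation}\label{eq:mmd}
\MMD(P,Q)=k(P,P)-2k(P,Q)+k(Q,Q).
\end{equation}
Other bounded continuous kernels reduce to this case, because replacing $k$ by
$\alpha k+\beta$ multiplies \eqref{eq:mmd} by $\alpha$.

\begin{prop}\label{prop:main}\textbf{Main theorem.}
Let $P$ be generated by an FCM on $\G$; by Proposition~\ref{prop:rep}, $P$ may
be any distribution that factorizes along $\G$. For every $\epsilon>0$, some
CGNN on $\G$ generates a distribution $\hat P$ with
\[
\MMD(P,\hat P)<\epsilon .
\]
For any integer $n>d/\epsilon$, it suffices to use $2n^d$ units per node.
\end{prop}

\begin{proof}
Draw the $u_{i,b}$ independently and uniformly from $(0,1)$, and let
$Q=n^{-d}\sum_a\delta_{x^a}$. Each $x^a$ has law $P$, so
$\mathbb{E}\,k(P,Q)=k(P,P)$. If $a$ and $a'$ differ in every coordinate, then
$x^a$ and $x^{a'}$ are independent, so $\mathbb{E}\,k(x^a,x^{a'})=k(P,P)$. The
remaining pairs $(a,a')$ form a fraction at most $d/n$ of all pairs, and
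$0\le k\le1$. Thus $\mathbb{E}\,k(Q,Q)\le k(P,P)+d/n$, and
\[
\mathbb{E}\,\MMD(P,Q)\le d/n<\epsilon .
\]
Fix a grid with $\MMD(P,Q)<\epsilon$, and let $\hat P_\ell$ be generated by the
CGNNs of Proposition~\ref{prop:table}. Almost surely $\hat F^\ell(E)$ tends to
$x^{\lfloor nE\rfloor}$, whose law is $Q$. Bounded convergence in each term of
\eqref{eq:mmd} gives $\MMD(P,\hat P_\ell)\to\MMD(P,Q)$. Take
$\hat P=\hat P_\ell$ with $\ell$ large.
\end{proof}

\subsection{Dealing with uniform approximation}
\label{sec:uniform}

The proof of the main theorem is now complete. The original proof passes through
the following statement \cite[Prop.~2]{cgnn}, given there for each initial
segment of the topological order, which follows by discarding coordinates. We
claim no novelty for the argument below. Its first half is the classical
Stone--Weierstrass route to universal approximation \cite{hornik,pinkus}.

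\begin{prop}\label{prop:unif}\textbf{Continuous mechanisms.}
If each $f_i$ is continuous on $\R^{\Pa{i}}\times[0,1]$, then for every
$\epsilon>0$ some CGNN on $\G$ satisfies $\|F(e)-\hat F(e)\|<\epsilon$ for all
$e\in[0,1]^d$.
\end{prop}

\begin{proof}
Let $g$ be continuous on a compact interval. Subdivide the interval by points
$t_0<\dots<t_N$ with spacing $h$, so that $g$ varies by at most $\eta$ on each
piece. The staircase
$g(t_0)+\sum_{j\ge1}(g(t_j)-g(t_{j-1}))\mathbf{1}_{t\ge t_j}$ is within $\eta$
of $g$. Replace its constant term by $g(t_0)\sigma(\ell)$ and its indicators by
$\sigma(\ell(t-t_j))$. For each $t$, at most one jump has $|t-t_j|<h/2$, and its
term changes by at most $(1+\sup|\sigma|)\eta$. The other changes tend to $0$
uniformly in $t$ as $\ell\to\infty$. Hence $g$ is a uniform limit of networks.
In particular, so is each function $y\mapsto\exp(v\cdot y)$ on any compact set.
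These functions span an algebra that contains the constants and separates
points. By the Stone--Weierstrass theorem such an algebra is uniformly dense in
the continuous functions on that set, and therefore so are networks.

Choose networks $\hat f_i^\ell$ within $1/\ell$ of $f_i$ on
$[-\ell,\ell]^{\Pa{i}}\times[0,1]$. If the claim failed, there would be points
$e^\ell$ with $\|F(e^\ell)-\hat F^\ell(e^\ell)\|\ge\epsilon$ for all $\ell$.
Pass to a subsequence with $e^\ell\to e$. Since $\hat f_i^\ell\to f_i$ uniformly
on compact sets and $f_i$ is continuous, induction on $i$ in \eqref{eq:fcm}
shows that $\hat F_i^\ell(e^\ell)$ and $F_i(e^\ell)$ both tend to $F_i(e)$. This
is a contradiction.
\end{proof}

Any proof that goes through Proposition~\ref{prop:unif} must contain the
multivariate universal approximation theorem, because the proposition implies
it. Indeed, extend a continuous $g:[0,1]^d\to\R$ to $\R^d$ by projecting onto
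the cube, and let $\omega$ be its modulus of continuity. Apply the proposition
with $\epsilon<1$ to the roots $X_j=3E_j-1$, $j<d$, and their child
$X_d=g(X_1,\dots,X_{d-1},E_d)$. Each root network satisfies $\hat f_j(0)<0$ and
$\hat f_j(1)>1$, so it takes every value in $[0,1]$. It follows that
$|\hat f_d-g|\le\epsilon+\omega(\epsilon)$ on all of $[0,1]^d$. This is the work
that Sections~\ref{sec:tables} and~\ref{sec:score} avoid.

\section{Conclusion}

The universality of CGNNs follows from formula \eqref{eq:net}, a count of pairs,
and bounded convergence. Three ingredients of the original proof disappear:
i) the continuity of the mechanisms; ii) the universal approximation theorem;
iii) the choice of nested error tolerances along the graph. The conclusion holds
for the same architecture, noise and score, and for every distribution that
factorizes along the graph. Like the original, it is an existence result about
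the observational distribution. Our networks are steep and their width bound is
exponential in $d$, so the proof says nothing about what training will find.

\end{document}
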